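# Control Cost of Distributed Actions: A Local Singular Value Law for Analytic Drift-Free Systems and a Log-Rank Bound for Bilinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents each drive one input of a control system, and the final state must be the entry of a target matrix selected by their private choices. For a scalar output that is bilinear in the inputs, Wong and Baillieul expressed the least energy needed without communication through the singular values of the target. We show that their formula governs every real analytic, drift-free, two-input system near its initial state, with the whole state as target. Inputs have zero mean, and the cost is the energy in the worst case over the choices. For every $n$-by-$n$ target of cost at most $c/\log^2 n$, the cost is estimated by an explicit function of the singular values of its coordinate matrices. If Lie brackets of length at most four span the reachable directions, as for the Bloch equation, the estimate is correct within a factor independent of $n$. Longer brackets can cost a power of $\log n$, and we find the optimal power for each length. For homogeneous systems no smallness is needed. We also treat two-valued targets that are not small. On every system with bilinear dynamics, their cost grows at least as the squared logarithm of their rank. For controllable drift-free systems on noncompact simple matrix groups, this is the exact order for every such target.

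## 1. INTRODUCTION

Control communication complexity was introduced by Wong [1] to study agents who steer one system to a goal that depends on choices they make privately. Wong and Baillieul [2], [3] showed that the Brockett–Heisenberg (B-H) system can realize any matrix of scalar goals with no communication. In [4] they found the price. If the output is a bilinear form $F$ in the two inputs, the least averaged energy of an $m$-by-$n$ target $\mathbf H$ is

$$\frac{2}{\sqrt{mn}}\sum_k \sigma_k(\mathbf H)/\sigma_k(F),\tag{1.1}$$

where $\sigma_k$ is the $k$-th largest singular value. Linear systems, which realize only additively separable targets, were treated in [5].

The applications that motivate (1.1) in [4] are spin systems, wheeled vehicles and mobile sensors. These have vector-valued goals, and their input-output mappings need not be bilinear. Both extensions were left open there.

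As an illustration, let Alice turn a unicycle while Bob drives it. For each pair of choices, a table prescribes where the vehicle is to be parked. Which tables are cheap, and how much can a bit of communication save?

The classical ball-box theorem [6], [7] answers the first question for a table with one entry. It can be applied to $mn$ copies of the system, but its constants then depend on $m$ and $n$ in an unspecified way, and this dependence is the entire problem. Lie-algebraic criteria for ensemble controllability [8] concern feasibility rather than cost. We know of no earlier estimate for individual targets on general nonlinear systems that is uniform in the number of choices.

The main result, Theorem 5.1, is such an estimate. Consider an analytic drift-free system with two scalar zero-mean inputs, and let $E$ be the worst-case energy. A target near the initial state has coordinate matrices $\mathbf H_1,\dots,\mathbf H_p$, attached to Lie brackets of lengths $w_1,\dots,w_p$. Let $\Phi$ be the sum $\sum_k k\sigma_k$ under the least favorable weighting of rows and columns. For $n$-by-$n$ targets of cost at most $c/\log^2n$, we compare

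$$E\quad\text{with}\quad \max_l\Phi(\mathbf H_l)^{2/w_l}.$$

The two agree within a constant factor when all $w_l\le4$. In general they agree within a factor $O(\log^\theta n)$, for an explicit $\theta<1$ that is optimal for each bracket length. For homogeneous systems this holds at every scale.

Some smallness condition is necessary, since on the Bloch equation the comparison fails by a power of $n$ at cost $O(\log^2n)$. A second result, Theorem 7.1, applies beyond this range. For bilinear dynamics and two-valued targets, $\sqrt E$ obeys the same log-rank lower bound as classical communication complexity. On noncompact simple matrix groups, the bound is attained up to a constant by every target.

The main idea is that each iterated integral of the inputs is bilinear in their tensor powers, with a kernel obtained from a constant by a small number of triangular truncations. Tensor powers are a classical device for Volterra series [9], and the estimate for one truncation is due to Matsaev [10], [11]. The other ingredients are credited where they are used.

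The paper is organized as follows. Section 2 describes the model. Section 3 treats the worst-case cost on the B-H system, and Section 4 reduces iterated integrals to that system. The main theorem is stated and proved in Section 5. Section 6 derives consequences for averaged cost and for the value of a bit. Section 7 contains the log-rank theorem, and Section 8 concludes.

## 2. THE BASIC MODEL

We consider

$$\dot x=u(t)X(x)+v(t)Y(x),\qquad x(0)=x_0,\qquad 0\le t\le1,\tag{2.1}$$

where $X$ and $Y$ are real analytic vector fields on a manifold. Alice applies $u$ and Bob applies $v$. As for the B-H system in [4], controls lie in the space $\mathcal L$ of zero-mean functions in $L^2[0,1]$.

**Definition 2.1.** A *single round protocol* $\mathcal P$ consists of controls $u_1,\dots,u_m$ and $v_1,\dots,v_n$ in $\mathcal L$. Its *size* $|\mathcal P|$ is the largest of their $L^2$ norms. It *realizes* an $m$-by-$n$ array of states $\mathbf T$ if $(u_i,v_j)$ steers $x_0$ to $T_{ij}$ for all $i,j$. The *cost* $E(\mathbf T)$ is the infimum of $|\mathcal P|^2$ over such protocols.

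Thus $E$ is within a factor of two of the worst-case total energy. Throughout,

$$\lambda=1+\ln\min(m,n).$$

Positive constants $c,C$ may depend on the system, but never on $m$, $n$ or the target matrix. The symbol $\asymp$ denotes equality up to such constants.

We use three operations on protocols.

- *Reversal* replaces each control $u(t)$ by $-u(1-t)$, and inverts the flow.
- *Dilation* multiplies all controls by one number.
- *Concatenation* runs finitely or countably many protocols one after another, compressed in time. If $\mathcal P_k$ receives a share of time proportional to $|\mathcal P_k|$, the result has size at most $\sum_k|\mathcal P_k|$.

A concatenation may also contain cancelling pairs of *pulses*, in which one agent applies a constant control and the other is idle. Controls with nonzero means can be closed up by two pulses, at most tripling the size. So allowing them only adds a final factor $e^{b_jY}\circ e^{a_iX}$ to the targets described below.

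A *bracket of length* $w\ge2$ is an expression $[V_1,[\dots,[V_{w-2},[X,Y]]\dots]]$ with each $V_k\in\{X,Y\}$. Let $\mathcal D_w$ be the span of the values at $x_0$ of the brackets of lengths $2,\dots,w$. We assume that some $\mathcal D_w$ is nonzero.

**Definition 2.2.** Fix brackets $Z_1,\dots,Z_p$ of lengths $w_1\le\dots\le w_p$ such that, for every $w$, those of length at most $w$ give a basis of $\mathcal D_w$. The $w_l$ are the *weights*, and $W=w_p$ is the *depth*. For small $h\in\mathbb R^p$ put

$$\Theta(h)=e^{h_pZ_p}\circ\dots\circ e^{h_1Z_1}(x_0).$$

This map is an embedding near $0$. If $\mathbf T=\Theta(\mathbf H_1,\dots,\mathbf H_p)$ entry by entry, the real matrices $\mathbf H_l$ are the *coordinate matrices* of $\mathbf T$.

The system is *homogeneous* if the state space is Euclidean, $x_0=0$, and the state variables can be given positive integer degrees so that $X$ and $Y$ are polynomial fields lowering degree by one. The B-H system and the chained systems are examples. In this case, dilating the controls by $\tau$ sends the endpoint $\Theta(h)$ to $\Theta(\tau^{w_1}h_1,\dots,\tau^{w_p}h_p)$. By scaling, $\Theta$ is then defined and injective on all of $\mathbb R^p$.

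## 3. WORST-CASE COST ON THE B-H SYSTEM

For $u,v\in\mathcal L$, let

$$A(u,v)=\int_{0<t<t'<1}u(t)v(t')\,dt\,dt'.$$

This is half the B-H output. By [4, Section 3], $\sigma_k(A)=(2\pi\lceil k/2\rceil)^{-1}$, which lies between $1/(2\pi k)$ and $1/(\pi k)$.

Let $\beta(\mathbf H)$ be the infimum of $|\mathcal P|^2$ over protocols with $A(u_i,v_j)=H_{ij}$. Then $\beta(\tau\mathbf H)=|\tau|\beta(\mathbf H)$. By concatenation, $\sqrt\beta$ is subadditive.

**Definition 3.1.** For probability vectors $\mu$ and $\nu$, let $\mathbf H^{\mu,\nu}$ have entries $\sqrt{\mu_i\nu_j}\,H_{ij}$. Put

$$\Phi(\mathbf H)=\max_{\mu,\nu}\ \sum_k k\,\sigma_k(\mathbf H^{\mu,\nu}).$$

Without the weights $k$, this would be the factorization norm $\gamma_2$ used in communication complexity [12]. Passing to a sub-matrix cannot increase $\Phi$. Point masses and the Cauchy–Schwarz inequality give

$$\max|H_{ij}|\le\Phi(\mathbf H)\le(\operatorname{rank}\mathbf H)^{3/2}\max|H_{ij}|.\tag{3.1}$$

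Say that $\mathbf H$ *factors through* an operator $K$ between Hilbert spaces if $H_{ij}=\langle y_i,Kz_j\rangle$ with $\|y_i\|,\|z_j\|\le1$.

**Lemma 3.1.** *If $\mathbf H$ factors through $K$, and $\sigma_k(K)\le\gamma/k$ for $k\le\min(m,n)$, then $\beta(\mathbf H)\le2\pi\gamma$.*

*Proof:* Compress $K$ to the spans of the $y_i$ and the $z_j$. This leaves rank at most $\min(m,n)$ and does not increase singular values. Let $\xi_k,\zeta_k$ be the singular vectors of $K$, and $e_k,f_k$ those of $A$. Take

$$u_i=\sum_k\sqrt{\sigma_k(K)/\sigma_k(A)}\,\langle y_i,\xi_k\rangle e_k,$$

and define $v_j$ likewise from $z_j,\zeta_k,f_k$. ∎

**Proposition 3.1.** *For every real matrix, $\pi\Phi(\mathbf H)\le\beta(\mathbf H)\le4\pi\Phi(\mathbf H)$.*

*Proof:* After rescaling the two agents' controls, [4, Theorem 5.1] says that $A(u_i,v_j)=M_{ij}$ implies

$$\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}\ge\sum_k\sigma_k(\mathbf M)/\sigma_k(A).$$

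Applying this to $\sqrt{\mu_i}u_i$ and $\sqrt{\nu_j}v_j$ gives the first inequality.

For the second, take strictly positive $\mu,\nu$ and a singular value decomposition $\mathbf M=\mathbf H^{\mu,\nu}=\sum_k\sigma_k\xi_k\zeta_k^T$, with all $\sigma_k>0$. Put $\psi(t)=\sum_k\min(t,\sigma_k)$. Then

$$\psi(\sigma_k)\ge k\sigma_k,\qquad \sum_k\psi(\sigma_k)=\sum_k(2k-1)\sigma_k\le2\Phi(\mathbf H).$$

Define $y_{ik}=\sqrt{\psi(\sigma_k)/\mu_i}\,\xi_k(i)$ and $z_{jk}=\sqrt{\psi(\sigma_k)/\nu_j}\,\zeta_k(j)$, so that

$$H_{ij}=\sum_k\frac{\sigma_k}{\psi(\sigma_k)}\,y_{ik}z_{jk}.$$

The numbers

$$a_i=\|y_i\|^2=\mu_i^{-1}\,\psi\big((\mathbf M\mathbf M^T)^{1/2}\big)_{ii}$$

are continuous in $(\mu,\nu)$, even where singular values coincide, and $\sum_i\mu_ia_i\le2\Phi(\mathbf H)$. The same holds for $b_j=\|z_j\|^2$.

Fix $0<\delta<1$. Let $\Pi$ be the Euclidean projection onto the compact convex set of pairs of probability vectors with $\mu_i\ge\delta/m$ and $\nu_j\ge\delta/n$. By Brouwer's theorem, $(\mu,\nu)\mapsto\Pi(\mu+a,\nu+b)$ has a fixed point. At that point $\sum\mu_i'a_i\le\sum\mu_ia_i$ for every admissible $\mu'$. Hence $(1-\delta)\max a_i\le2\Phi(\mathbf H)$, and likewise for $b_j$. Lemma 3.1 gives $\beta(\mathbf H)\le4\pi\Phi(\mathbf H)/(1-\delta)$. Let $\delta\to0$. ∎

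Nonlinear systems produce entrywise products $\mathbf G\circ\mathbf H$, so we also need a quantity that respects them. For $1<s\le2$, let $N_s(\mathbf H)$ be the infimum of the Schatten norm $\|K\|_s$ over the operators through which $\mathbf H$ factors. Related factorizations occur in the theory of Schur multipliers [13].

**Lemma 3.2.** *The function $\sqrt{N_s}$ is countably subadditive, $N_s(\mathbf G\circ\mathbf H)\le N_s(\mathbf G)N_s(\mathbf H)$, and*

$$(s-1)N_s(\mathbf H)\le\beta(\mathbf H)\le2\pi e^{(s-1)\lambda}N_s(\mathbf H).\tag{3.2}$$

*Proof:* A sum of matrices that factor through $K_k$ factors through $\bigoplus_k K_k/\tau_k$ for any positive probability vector $\tau$: multiply the $k$-th vectors by $\sqrt{\tau_k}$. The norm is at most $\sum_k\|K_k\|_s/\tau_k$. Choosing $\tau_k$ proportional to $\|K_k\|_s^{1/2}$ proves subadditivity. Entrywise products factor through tensor products.

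The left side of (3.2) follows from $\|A\|_s\le\pi^{-1}\sum_k k^{-s}\le1/(s-1)$. The right side follows from Lemma 3.1 and $\sigma_k(K)\le k^{-1/s}\|K\|_s$. ∎

## 4. BILINEAR REPRESENTATION OF ITERATED INTEGRALS

For a word $\omega=V_1\cdots V_d$ in the letters $X,Y$, define the matrix $\mathbf S^\omega$ by

$$S^\omega_{ij}=\int_{0<t_1<\dots<t_d<1}f_1(t_1)\cdots f_d(t_d)\,dt,$$

where $f_k=u_i$ if $V_k=X$, and $f_k=v_j$ if $V_k=Y$. Put

$$\kappa(d)=\max\{0,\lfloor(d-3)/2\rfloor\}.$$

Coefficients $c_\omega$ on the words of length $2q$ are *balanced* if

$$\sum_{\omega\in\{XY,YX\}^q}(-1)^{e(\omega)}c_\omega=0,$$

where $e(\omega)$ counts the blocks equal to $YX$.

**Proposition 4.1.** *Consider a protocol of size at most $L$.*

*(i) There is an absolute constant $C_0$ such that, for $|\omega|=d$ and $1<s\le2$,*

$$N_s(\mathbf S^\omega)\le\frac1{d!}\Big(\frac{C_0L}{\sqrt{s-1}}\Big)^d.$$

*(ii) Let $d\ge2$. Let $c_\omega$ be coefficients on the words of length $d$, assumed balanced if $d$ is even and at least $4$. Then*

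$$\beta\Big(\sum_{|\omega|=d}c_\omega\mathbf S^\omega\Big)\le C_d\max|c_\omega|\;L^d\lambda^{\kappa(d)}.$$

We use the following theorem on triangular truncation [10, Chapter III], [11]. If $P_1,P_2,\dots$ are finitely many mutually orthogonal projections and $\mathcal TK=\sum_{a<b}P_aKP_b$, then with an absolute constant $C$,

$$\sigma_k(\mathcal TK)\le\frac Ck\|K\|_1,\qquad\|\mathcal TK\|_s\le\frac C{s-1}\|K\|_s\quad(1<s\le2).\tag{4.1}$$

Let $\Delta_a=\{0<t_1<\dots<t_a<1\}$, with $\Delta_0$ a point of mass one. Identify kernels on $\Delta_a\times\Delta_b$ with integral operators. A *cut* multiplies a kernel by the indicator of the event that one specified coordinate of one tuple is preceded by exactly a specified number of coordinates of the other.

**Lemma 4.1.** *Let $K$ be obtained from the constant kernel $1$ by $q$ cuts. Then $\|K\|_s\le(C/(s-1))^q/\sqrt{a!\,b!}$. If $q\ge1$, then also*

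$$\sigma_k(K)\le C_q(1+\ln k)^{q-1}/k.$$

*Proof:* Almost everywhere, the indicator in a cut is a difference of two functions, each constant or of the form $1[t_\alpha<t'_\gamma]$. Round $t_\alpha$ and $t_\gamma'$ down to a finite grid. Multiplication by $1[t_\alpha<t'_\gamma]$ then becomes a triangular truncation on $L^2(\Delta_a)\oplus L^2(\Delta_b)$, with projections given by the grid cells. As the grid is refined, the truncated kernels converge in Hilbert–Schmidt norm. Hence every cut $\mathcal C$ satisfies (4.1), with a larger absolute constant.

The constant kernel has rank one and norm $1/\sqrt{a!\,b!}$. This proves the first assertion, and the second for $q=1$.

For the induction step, write $K=K'+K''$, where $K'$ consists of the first $k$ terms of the singular value decomposition. Cuts do not increase the Hilbert–Schmidt norm, so

$$\sigma_{2k-1}(\mathcal CK)\le\frac Ck\|K'\|_1+\frac{\|K''\|_2}{\sqrt k}.$$

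If $K$ obeys the bound for $q$, the right side is at most $C_q'(1+\ln k)^q/k$. ∎

*Proof of Proposition 4.1:* Suppose $\omega$ has $a$ letters $X$ and $b$ letters $Y$. Separating Alice's times from Bob's gives

$$S^\omega_{ij}=\langle u_i^{\otimes a},K_\omega v_j^{\otimes b}\rangle.\tag{4.2}$$

Here $K_\omega$ is the indicator of the pairs in $\Delta_a\times\Delta_b$ whose merged order spells $\omega$. On these simplices, the two vectors have norms at most $L^a/\sqrt{a!}$ and $L^b/\sqrt{b!}$.

Each position in $\omega$ defines a cut, requiring its time to be preceded by the correct number of times of the other letter. Suppose a set $J$ of positions meets every adjacent pair that carries different letters. The cuts at $J$ order each such pair correctly, and adjacent equal letters are already ordered by the simplex. Thus $K_\omega$ is obtained by $|J|$ cuts.

The even positions form such a set, of size $\lfloor d/2\rfloor$. Lemma 4.1 and $1/(a!\,b!)\le2^d/d!$ prove (i). Lemmas 4.1 and 3.1 prove (ii) for $d=2$ and for odd $d$.

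Now let $d=2q\ge4$. For $1\le k\le q$, the set

$$J_k=\{2,4,\dots,2k-2\}\cup\{2k+1,2k+3,\dots,2q-1\}$$

has $q-1$ elements and meets every adjacent pair except $(2k-1,2k)$. If $\omega\notin\{XY,YX\}^q$, one of these exceptional pairs carries equal letters, and $q-1$ cuts suffice.

Otherwise, let $\omega'$ be obtained by exchanging the letters at $2k-1$ and $2k$. The cuts at $J_k$ are the same for both words. They force the times at the first $2k-2$ positions to be the earliest, in order, and those at the last $2q-2k$ positions to be the latest, in order. The order of the remaining two is free. Hence $K_\omega+K_{\omega'}$ is obtained by $q-1$ cuts.

It follows that, for $\omega\in\{XY,YX\}^q$, the matrix $\mathbf S^\omega-(-1)^{e(\omega)}\mathbf S^{(XY)^q}$ is a signed sum of at most $q$ matrices of the form (4.2) with $q-1$ cuts. For balanced coefficients, the multiples of $\mathbf S^{(XY)^q}$ cancel. Each remaining matrix has $\beta\le C_dL^d\lambda^{q-2}$, and $q-2=\kappa(d)$. Subadditivity of $\sqrt\beta$ completes the proof. ∎

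## 5. SINGLE ROUND PROTOCOLS: THE SINGULAR VALUE LAW

**Theorem 5.1.** *Consider the analytic system (2.1), with weights $w_1,\dots,w_p$. There are $c,C>0$ such that the following hold for all $m,n$ and all $0<\epsilon\le c/\lambda$.*

*(a) If $\Phi(\mathbf H_l)\le\epsilon^{w_l}$ for every $l$, then $E(\Theta(\mathbf H_1,\dots,\mathbf H_p))\le C\epsilon^2$.*

*(b) If $E(\mathbf T)\le\epsilon^2$, then $\mathbf T$ has coordinate matrices, and*

$$\Phi(\mathbf H_l)\le C\epsilon^{w_l}\lambda^{\kappa(w_l)}\qquad(1\le l\le p).$$

*For a homogeneous system, both statements hold for all $\epsilon>0$.*

We first restate this as a formula for the cost. Put

$$\Psi(\mathbf T)=\max_l\Phi(\mathbf H_l)^{2/w_l},\qquad\theta=\max_l\frac{2\kappa(w_l)}{w_l}<1.$$

Call $\mathbf T$ *small* if $E(\mathbf T)$ or $\Psi(\mathbf T)$ is at most $c_1/\lambda^2$, where $c_1$ is a sufficiently small constant. Sub-matrices of small targets are small.

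**Corollary 5.1.** *Every small target satisfies*

$$C^{-1}\lambda^{-\theta}\,\Psi(\mathbf T)\le E(\mathbf T)\le C\,\Psi(\mathbf T).\tag{5.1}$$

*In particular, $E\asymp\Psi$ if $W\le4$. For a homogeneous system, (5.1) holds for every target with entries in the image of $\Theta$.*

*Proof:* If $\Psi\le c_1/\lambda^2$, apply (a) and then (b). If $E\le c_1/\lambda^2<\Psi$, the upper bound is immediate and (b) gives the lower bound. ∎

**Example 5.1.** The Bloch equation $\dot R=(u\Omega_y+v\Omega_x)R$ on $SO(3)$ has weights $(2,3,3)$. Here $\Omega_x,\Omega_y,\Omega_z$ generate the rotations about the coordinate axes. Up to sign, the coordinates $h_l$ are the angles of successive rotations about these axes. Every small array of attitudes therefore satisfies

$$E\asymp\Phi(\mathbf H_z)+\Phi(\mathbf H_x)^{2/3}+\Phi(\mathbf H_y)^{2/3}.$$

For the unicycle of Section 1, sideways displacement has weight $2$ and forward displacement has weight $3$.

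The proof of the theorem requires three lemmas. Choose analytic functions $\eta_l$ near $x_0$ with $\eta_l(\Theta(h))=h_l$. Write $Z^\alpha=Z_1^{\alpha_1}\cdots Z_p^{\alpha_p}$, viewed as a differential operator. Since $f(\Theta(h))=\sum_\alpha h^\alpha(Z^\alpha f)(x_0)/\alpha!$ for analytic $f$,

$$(Z^\alpha\eta_l)(x_0)=0\quad\text{unless }\alpha\text{ is the }l\text{-th unit vector}.\tag{5.2}$$

The first lemma adapts the usual argument for privileged coordinates [7], [14] to zero-mean controls.

**Lemma 5.1.** *(i) Small controls in $\mathcal L$ carry $\Theta(h)$, for small $h$, to a point $\Theta(h')$.*

*(ii) If $P$ is a product of brackets of total length less than $w_l$, then $(P\eta_l)(x_0)=0$.*

*Proof:* (i) The brackets span a Lie algebra of analytic fields. Nagano's theorem [15] gives a manifold through $x_0$ whose tangent space at each point is spanned by these fields. It has dimension $p$, and $\Theta$ is a local chart for it.

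Put $a(t)=\int_0^tu$ and $b(t)=\int_0^tv$, and write $x=e^{aX}\circ e^{bY}(\xi)$. Then

$$\dot\xi=v\,\big(e^{b\operatorname{ad}Y}(e^{a\operatorname{ad}X}-1)Y\big)(\xi).$$

This field is a convergent series of brackets, so it is tangent to the manifold. Finally, $x=\xi$ at times $0$ and $1$.

(ii) A bracket of length $w$ is a combination of the $Z_k$ with $w_k\le w$, plus a remainder that vanishes at $x_0$. The remainder is itself a combination of brackets of length at most $w$. Expand $P$ accordingly. In each term, move the remainders to the left and put the $Z_k$ in order.

Each transposition creates products with fewer factors and no larger total length, which are handled by induction on the number of factors. A term beginning with a remainder vanishes at $x_0$. The other terms vanish by (5.2). ∎

The *Chen series* of a pair of controls is the formal sum $S=\sum_\omega S^\omega\omega$. Concatenation multiplies these series, reversal inverts them, and $\log S$ is a Lie series [16]. For controls in $\mathcal L$,

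$$\log S=A(u,v)[X,Y]+\text{brackets of length at least }3.\tag{5.3}$$

For small $h$ and small controls, the trajectory starting at $\Theta(h)$ satisfies the convergent Chen–Fliess expansion [17], [18]

$$\eta_l(x(1))=\sum_{\alpha,\omega}c_{\alpha,\omega}\,h^\alpha S^\omega,\qquad c_{\alpha,\omega}=\frac{(Z^\alpha\omega\,\eta_l)(x_0)}{\alpha!}.\tag{5.4}$$

Cauchy's estimates give $|\omega\,\eta_l|\le C^{1+|\omega|}|\omega|!$ on a fixed complex neighborhood of $x_0$, and hence

$$|c_{\alpha,\omega}|\le C^{1+|\alpha|+|\omega|}\,|\omega|!.$$

Give the term $(\alpha,\omega)$ the *degree* $\sum_k\alpha_kw_k+|\omega|$. The terms of degree $d$ add up to $(P_d\eta_l)(x_0)$, where $P_d$ is the degree $d$ part of the formal series $e^{h_1Z_1}\cdots e^{h_pZ_p}S$. We apply (5.4) entry by entry to matrices.

**Lemma 5.2.** *For each $C_1$ there is $C_2$ with the following property. Suppose that $\beta(\mathbf H_k)\le\epsilon^{w_k}$ for all $k$, that $|\mathcal P|\le C_1\epsilon$, and that $\epsilon\lambda\le1/C_2$. Then the sum $\mathbf R$ of the terms of degree greater than $2W$ in (5.4) satisfies*

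$$\beta(\mathbf R)\le C_2(\epsilon\lambda)\,\epsilon^W.$$

*Proof:* Take $s=1+1/\lambda$ and $\rho=C\epsilon\sqrt\lambda$. By (3.2), Proposition 4.1(i) and $w_k\ge2$,

$$N_s(\mathbf H_k)\le\rho^{w_k},\qquad N_s(\mathbf S^\omega)\le\rho^{|\omega|}/|\omega|!.$$

There are at most $C^d$ terms of degree $d$, and Lemma 3.2 bounds $N_s$ of each by $C^{d+1}\rho^d$. For small $\rho$, summing square roots gives $N_s(\mathbf R)\le C\rho^{2W+1}$. By (3.2), $\beta(\mathbf R)\le C\epsilon^W(\epsilon\lambda)^{W+1}$. ∎

The last lemma cancels error terms by the recursion familiar from product formulas [19], [20].

**Lemma 5.3.** *Fix a bracket $Z$ of length $w$ and an integer $D\ge w$. If $\beta(\mathbf H)\le\epsilon^w$, there is a protocol of size at most $C_D\epsilon$ whose Chen series for each pair $(i,j)$ agrees with $e^{H_{ij}Z}$ through degree $D$.*

*Proof:* Take a protocol of size at most $2\epsilon$ with $A(u_i,v_j)=\epsilon^{2-w}H_{ij}$. If a protocol has series $S$, two pulses and a reversal produce $e^{\epsilon V}Se^{-\epsilon V}S^{-1}$, for $V=X$ or $Y$. This applies $\epsilon\operatorname{ad}V$ to the leading term of the logarithm. By (5.3), $w-2$ such steps give

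$$\log S=H_{ij}Z+\text{terms of degree greater than }w.$$

Suppose now that $\log S=H_{ij}Z+\Lambda_d+\cdots$, where $\Lambda_d$ has degree $d>w$ and the omitted terms have higher degree. Let $S_\tau$ be the series of the protocol dilated by $\tau=2^{-1/d}$. The Campbell–Hausdorff formula gives

$$\log(S_\tau S_\tau S^{-1})=(2\tau^w-1)H_{ij}Z+\text{terms of degree greater than }d.$$

Indeed, the multiples of $\Lambda_d$ cancel, and the multiples of $Z$ commute. Since $2\tau^w>1$, a further dilation restores the leading coefficient.

Repeat for $d=w+1,\dots,D$. The operations do not depend on $(i,j)$, and each multiplies the bound on the size by a constant. ∎

*Proof of Theorem 5.1:* By Proposition 3.1, we may replace $\Phi$ by $\beta$.

(b) Take a realizing protocol of size at most $2\epsilon$. By Lemma 5.1(i) the coordinate matrices exist. They are given by (5.4) with $h=0$:

$$\mathbf H_l=\sum_{d\le2W}\mathbf G_d+\mathbf R,\qquad\mathbf G_d=\sum_{|\omega|=d}(\omega\,\eta_l)(x_0)\,\mathbf S^\omega.$$

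By (5.3), the degree $d$ part of $S$ is a combination of products of brackets of total length $d$. Lemma 5.1(ii) therefore gives $\mathbf G_d=0$ for $d<w_l$.

For $d=2q\ge4$, the alternating sum of the coefficients is $([X,Y]^q\eta_l)(x_0)$. This vanishes if $[X,Y](x_0)=0$. Otherwise $Z_1=[X,Y]$, and it vanishes by (5.2). So the coefficients are balanced. For $w_l\le d\le2W$, Proposition 4.1(ii) gives

$$\beta(\mathbf G_d)\le C\epsilon^d\lambda^{\kappa(d)}\le C\epsilon^{w_l}\lambda^{\kappa(w_l)},$$

because $\kappa(d+1)\le\kappa(d)+1$ and $\epsilon\lambda\le1$. Lemma 5.2 gives $\beta(\mathbf R)\le\epsilon^W$. Subadditivity of $\sqrt\beta$ proves (b).

(a) Let $\mathbf T^{(0)}=\Theta(\mathbf H_1,\dots,\mathbf H_p)$. Concatenate the protocols of Lemma 5.3 for $(\mathbf H_1,Z_1),\dots,(\mathbf H_p,Z_p)$, with $D=2W$. The result $\mathcal P_0$ has size at most $C_1\epsilon$.

Apply the reversal of $\mathcal P_0$ to $\mathbf T^{(0)}$, and call the outcome $\mathbf T^{(1)}$. By Lemma 5.1(i), it has coordinate matrices $\mathbf H_l^{(1)}$. In every entry, the series $S$ of the reversal satisfies

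$$e^{h_1Z_1}\cdots e^{h_pZ_p}S=1\quad\text{through degree }2W.$$

Only the remainder in (5.4) survives. If $c$ is small enough, Lemma 5.2 gives

$$\beta(\mathbf H_l^{(1)})\le C_2c\,\epsilon^W\le(\epsilon/2)^{w_l}.$$

Thus $\mathbf T^{(1)}$ satisfies the hypothesis with $\epsilon/2$. Iteration produces protocols $\mathcal P_k$ of size at most $C_12^{-k}\epsilon$ that carry $\mathbf T^{(k+1)}$ to $\mathbf T^{(k)}$. By (3.1), the entries of $\mathbf T^{(k)}$ tend to $x_0$.

Concatenate these protocols in the order $\dots,\mathcal P_2,\mathcal P_1,\mathcal P_0$, with the intervals accumulating at time $0$. The result has size at most $2C_1\epsilon$. Followed backward from $T^{(0)}_{ij}$, its trajectory passes through every $T^{(k)}_{ij}$, and so equals $x_0$ at time $0$. This proves (a).

In the homogeneous case, dilation reduces any $\epsilon$ to the range already treated. ∎

We close the section by showing that the logarithms cannot be improved. In particular, depth four is the exact limit of the constant-factor law.

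**Proposition 5.1.** *For every $w\ge5$ there is a homogeneous system with weights $(2,w)$ and the following property. For arbitrarily large $n$ and every $\epsilon>0$, some $n$-by-$n$ target has $E\le\epsilon^2$ and $\Phi(\mathbf H_2)\ge c\,\epsilon^w\lambda^{\kappa(w)}$.*

*Proof:* Write $w=2q+r$ with $r\in\{1,2\}$, so that $\kappa(w)=q-1$. On $\mathbb R^4$, with degrees $(1,1,2,w)$, take

$$X=\partial_1+x_1^{r-1}x_3^q\,\partial_4,\qquad Y=\partial_2+x_1\partial_3.$$

Then

$$Z_1=[X,Y]=\partial_3-qx_1^rx_3^{q-1}\partial_4,\qquad[Z_1,X]=q(1+r)x_1^{r-1}x_3^{q-1}\partial_4.$$

Bracketing $q-1$ more times with $Z_1$ and $r-1$ times with $X$ gives a nonzero multiple of $\partial_4$. By homogeneity, the weights are $(2,w)$, and $\Theta(h)=(0,0,h_1,\gamma h_2)$ with $\gamma\ne0$.

Words longer than $w$ annihilate the state variables. So if $\beta(\mathbf G)\le1$, Lemma 5.3 produces exactly the flow $e^{G_{ij}Z_1}$, with bounded size. Placed between Alice's pulses $+1$ and $-1$, this flow carries the origin to

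$$\big(0,\,0,\,G_{ij},\,-(1+1/r)G_{ij}^q\big).$$

By scaling, it now suffices to find $\mathbf G$ with $\beta(\mathbf G)\le C\lambda$ and $\beta(\mathbf G^{\circ q})\ge c\lambda^{2q-1}$.

Let $\chi_1,\dots,\chi_M$ be the columns of a Hadamard matrix, and put $\mathbf B=\sum_kk^{-2}\chi_k\chi_k^T$. Lemma 3.1, with $K=\operatorname{diag}(1/k)$ and the vectors $(k^{-1/2}\chi_k(i))_k$ normalized, gives $\beta(\mathbf B)\le2\pi(1+\ln M)$.

Take $n=M^q$, with choices indexed by $q$-tuples, and let $\mathbf B_a$ have entries $B_{i_aj_a}$. Then $\mathbf B_1\circ\dots\circ\mathbf B_q=\mathbf B^{\otimes q}$. Under uniform weights, the singular values of this matrix are the numbers $(k_1\cdots k_q)^{-2}$.

For $1\le x\le M$, at least $cx(\ln x)^{q-1}$ tuples have product at most $x$. To see this, take $k_1,\dots,k_{q-1}\le x^{1/(q-1)}$ and count the possible $k_q$. Since $\sum_kk\sigma_k\ge\frac12\int_0^\infty\#\{k:\sigma_k\ge y\}^2\,dy$, we obtain

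$$\Phi(\mathbf B^{\otimes q})\ge c\int_1^M(\ln x)^{2q-2}\,\frac{dx}x\ge c'\lambda^{2q-1}.$$

By polarization, $\mathbf B^{\otimes q}$ is a fixed linear combination of the $q$-th entrywise powers of the $2^q$ matrices $\pm\mathbf B_1\pm\dots\pm\mathbf B_q$. By subadditivity of $\sqrt\beta$, one of these matrices is the required $\mathbf G$. ∎

## 6. AVERAGED COST AND THE VALUE OF A BIT

The cost in [4] is averaged over independent choices. Its value under the least favorable distributions is

$$\bar E(\mathbf T)=\sup_{\mu,\nu}\ \inf_{\mathcal P}\Big(\sum_i\mu_i\|u_i\|^2+\sum_j\nu_j\|v_j\|^2\Big),$$

where $\mathcal P$ realizes $\mathbf T$ and may depend on $\mu,\nu$.

**Proposition 6.1.** *For small targets, (5.1) also holds with $\bar E$ in place of $E$.*

*Proof:* The upper bound follows from $\bar E\le2E$. For the lower bound, let $\mathbf H_l$ attain $\Psi$, and let $\mu,\nu$ attain $\Phi(\mathbf H_l)$. Take a realizing protocol of averaged cost $I$, and put $\delta=36^{-2}$. By Markov's inequality, deleting rows of $\mu$-mass at most $\delta$ and columns of $\nu$-mass at most $\delta$ leaves a sub-matrix $\mathbf T'$ with $E(\mathbf T')\le I/\delta$.

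Split $\mathbf H_l^{\mu,\nu}$ into the retained block, the deleted rows, and the rest. The functional $\sum_kk\sigma_k$ is at most $\Phi(\mathbf H_l')$ on the first part and at most $\sqrt\delta\,\Phi(\mathbf H_l)$ on each of the others. From $\sigma_{3k-2}(\mathbf M_1+\mathbf M_2+\mathbf M_3)\le\sum_a\sigma_k(\mathbf M_a)$ we get

$$\Phi(\mathbf H_l)\le9\,\Phi(\mathbf H_l')+18\sqrt\delta\,\Phi(\mathbf H_l).$$

Hence $\Phi(\mathbf H_l)\le18\,\Phi(\mathbf H_l')$. Apply Corollary 5.1 to $\mathbf T'$. ∎

Next consider the two-phase protocols of [4, Section 7]. The agents first exchange at most $b$ bits at no cost. Each bit is counted once and depends only on the sender's choice and the earlier bits. They then run a single round protocol for the sub-matrix so identified. Let $E_b(\mathbf T)$ be the infimum of the worst-case cost.

**Theorem 6.1.** *Every small target satisfies*

$$E_b(\mathbf T)\ge c\,\lambda^{-\theta}\,2^{-3b/2}E(\mathbf T).$$

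*Suppose also that $W\le4$, that $n$ is a power of two, that $\mathbf H_l$ is $\tau>0$ times a Hadamard matrix of order $n$, and that the other coordinate matrices vanish. Then*

$$E_b(\mathbf T)\asymp\tau^{2/w_l}(n/2^b)^{3/w_l}\qquad(0\le b\le\log_2n).$$

*Proof:* Split the rows of a real matrix into two groups, each realized through $A$ by a protocol of size at most $L$. Run one protocol in each half of the time interval, with Alice idle in the half that does not belong to her group. Her controls have norm at most $\sqrt2L$, and Bob's have norm at most $2L$. Reciprocal rescaling gives $\beta\le2^{3/2}L^2$ for the whole matrix. The same holds for columns.

Consequently, for each $l$, some leaf of the communication tree has a sub-matrix with $\beta\ge2^{-3b/2}\beta(\mathbf H_l)$. Corollary 5.1 gives

$$E_b\ge c\lambda^{-\theta}\max_l\big(2^{-3b/2}\Phi(\mathbf H_l)\big)^{2/w_l}.$$

The first claim follows because $w_l\ge2$.

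In the Hadamard case, uniform weights give $\Phi(\mathbf H_l)\ge\tau n^{3/2}/2$, which proves the lower bound. For the upper bound, Alice sends $b$ bits of her choice. Each resulting sub-matrix has rank at most $n/2^b$, so (3.1) and Corollary 5.1 apply. ∎

Thus, for small targets on the Bloch equation, $b$ bits reduce the energy by at most a factor of order $2^{3b/2}$, and this rate is attained.

## 7. LARGE TARGETS AND COMMUNICATION COMPLEXITY

We now drop the smallness condition and consider targets with two values. Let $\mathbf H$ be a $0$–$1$ matrix of real rank $r\ge1$. Constants in this section may depend on the two values.

**Theorem 7.1.** *(a) Consider the system $\dot x=(B_0+uB_1+vB_2)x$ with a fixed initial state and a linear scalar output. Fix output values $z_0\ne z_1$. Suppose controls of $L^2$ norm at most $L$, not necessarily of zero mean, produce the output $z_{H_{ij}}$ at time $1$ for all $i,j$. Then*

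$$L\ge c\ln r-C.$$

*(b) Let $G$ be a connected noncompact matrix Lie group whose Lie algebra is simple and generated by $B_1,B_2$. Consider $\dot g=(uB_1+vB_2)g$ with $g(0)=I$, and fix $g_1\ne I$ in $G$. For every $\mathbf H$, the target $T_{ij}=g_1^{H_{ij}}$ satisfies*

$$E(\mathbf T)\asymp\ln^2(1+r).$$

*Proof:* (a) Let $\mathbf Z$ be the output matrix. Its Volterra series is

$$Z_{ij}=\sum_{a,b\ge0}\langle u_i^{\otimes a},K_{ab}\,v_j^{\otimes b}\rangle,$$

with kernels bounded pointwise by $C^{1+a+b}$ on $\Delta_a\times\Delta_b$. Hence the $(a,b)$ term has $N_2\le C(CL)^{a+b}/(a!\,b!)$. The Cauchy–Schwarz inequality gives

$$\sum_{a\ge0}(y^a/a!)^{1/2}\le\sqrt2\,e^y.$$

By Lemma 3.2, $N_2(\mathbf Z)\le Ce^{CL}$. The same bound follows for $\mathbf H$, which is an affine function of $\mathbf Z$.

Suppose $\mathbf H$ factors through $K$. Choose a nonsingular $r$-by-$r$ sub-matrix $\mathbf H'$, and compress $K$ to the spans of the corresponding vectors. Then $\mathbf H'=UK'V^T$, where all factors are square and the rows of $U$ and $V$ have norm at most one. Since $\det\mathbf H'$ is a nonzero integer, Hadamard's inequality and the arithmetic-geometric mean inequality give

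$$1\le|\det\mathbf H'|\le|\det K'|\le(\|K\|_2/\sqrt r)^r.$$

Thus $\sqrt r\le N_2(\mathbf H)\le Ce^{CL}$.

(b) For large $r$, the lower bound follows from (a), applied to a matrix entry in which $g_1$ and $I$ differ. For bounded $r$, it holds because reaching $g_1$ has positive cost.

For the upper bound, note that concatenation multiplies targets entry by entry. By simplicity, the brackets span the whole Lie algebra. Theorem 5.1(a) with $m=n=1$, followed by concatenation, shows that every constant target has finite cost.

A noncompact simple Lie algebra has a nonzero restricted root. So it contains elements $D$ and $Q\ne0$ with $[D,Q]=Q$.

Delete repeated rows and columns of $\mathbf H$. At most $2^r$ of each remain, so $\lambda\le1+r$. For small $\tau>0$, the target $e^{\tau H_{ij}Q}$ has coordinate matrices $\eta_l(e^{\tau Q})\mathbf H$. By (3.1), these satisfy $\Phi\le C\tau r^{3/2}$. Theorem 5.1(a) therefore realizes this target with bounded size for $\tau=e^{-k}$, where $k$ is an integer of order $\ln(1+r)$. Now

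$$(e^{D})^k\,e^{\tau H_{ij}Q}\,(e^{-D})^k=e^{H_{ij}Q}.$$

So the targets $e^{\pm H_{ij}Q}$ are realized with size $O(\ln(1+r))$.

The conjugates of $e^{\pm Q}$ generate a subgroup that contains $\exp(t\operatorname{Ad}_gQ)$ for all real $t$ and all $g\in G$. The elements $\operatorname{Ad}_gQ$ span a nonzero ideal, so this subgroup is $G$. Hence $g_1$ is a fixed finite product of conjugates of $e^{\pm Q}$. Replacing $Q$ by $H_{ij}Q$ in this product gives $g_1^{H_{ij}}$. ∎

The deterministic communication complexity of $\mathbf H$ is at least $\log_2r$; see [21]. The log-rank conjecture of Lovász and Saks [22] asks for an upper bound polynomial in $\log r$. By part (b), it is equivalent to an upper bound polynomial in the control cost on any one of these systems. We make no claim about the conjecture itself.

**Example 7.1.** Barrington's commutator construction [23] shows that Corollary 5.1 needs a smallness condition. On the Bloch equation, let the choices be bit strings $i,j$ of length $\log_2n$. For each position $k$,

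$$e^{\pi i_k\Omega_y}\,e^{-\pi j_k\Omega_x/2}\,e^{-\pi i_k\Omega_y}\,e^{\pi j_k\Omega_x/2}=e^{\pi i_kj_k\Omega_x}.$$

Conjugating a fixed rotation $e^{\varphi\Omega_z}$, with $\varphi>0$ small, by the product of these factors realizes

$$T_{ij}=\exp\big((-1)^{i\cdot j}\varphi\,\Omega_z\big)$$

at cost $O(\log^2n)$. Yet $\Psi(\mathbf T)\ge\varphi n^{3/2}/2$. The underlying $0$–$1$ matrix has rank $n-1$, so Theorem 7.1(a) shows that $\log^2n$ is the exact order of the cost.

## 8. CONCLUSION

The singular value formula of Wong and Baillieul extends, target by target, to the small targets of every analytic drift-free system with two inputs, and to all realizable targets of homogeneous systems. It holds within a constant factor up to depth four and within an optimal power of a logarithm beyond. For two-valued targets on noncompact simple matrix groups, the cost is governed instead by the logarithm of the rank.

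Three problems are not settled here: a local law for systems with drift, a law for individual targets with three or more agents, and the cost of a general large target on a compact group.

## REFERENCES

[1] W. S. Wong, "Control communication complexity of distributed control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[2] W. S. Wong and J. Baillieul, "Control communication complexity of nonlinear systems," *Commun. Inf. Syst.*, vol. 9, pp. 103–140, 2009.

[3] J. Baillieul and W. S. Wong, "The standard parts problem and the complexity of control communication," *Proc. IEEE Conf. Decision and Control*, 2009.

[4] W. S. Wong and J. Baillieul, "Control communication complexity of distributed actions," *IEEE Trans. Automat. Control*, vol. 57, 2012; arXiv:1201.6527.

[5] G. Guo, W. S. Wong and Z. Liu, "Cooperative target realization in multi-agent systems allowing choice-based actions," arXiv:1207.0097.

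[6] A. Nagel, E. M. Stein and S. Wainger, "Balls and metrics defined by vector fields I," *Acta Math.*, vol. 155, 1985.

[7] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[8] A. Agrachev, Y. Baryshnikov and A. Sarychev, "Ensemble controllability by Lie algebraic methods," *ESAIM Control Optim. Calc. Var.*, vol. 22, 2016.

[9] R. J. P. de Figueiredo and T. A. W. Dwyer, "A best approximation framework and implementation for simulation of large-scale nonlinear systems," *IEEE Trans. Circuits Syst.*, vol. 27, 1980.

[10] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, Amer. Math. Soc., 1970.

[11] N. Randrianantoanina, "Spectral subspaces and non-commutative Hilbert transforms," *Colloq. Math.*, vol. 91, 2002.

[12] N. Linial and A. Shraibman, "Lower bounds in communication complexity based on factorization norms," *Random Structures Algorithms*, vol. 34, 2009.

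[13] A. B. Aleksandrov and V. V. Peller, "Schur multipliers of Schatten–von Neumann classes $S_p$," arXiv:1910.06891.

[14] H. Hermes, "Nilpotent and high-order approximations of vector field systems," *SIAM Rev.*, vol. 33, 1991.

[15] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

[16] K.-T. Chen, "Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula," *Ann. of Math.*, vol. 65, 1957.

[17] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[18] H. J. Sussmann, "Lie brackets and local controllability: a sufficient condition for scalar-input systems," *SIAM J. Control Optim.*, vol. 21, 1983.

[19] M. Suzuki, "Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations," *Phys. Lett. A*, vol. 146, 1990.

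[20] A. M. Childs and N. Wiebe, "Product formulas for exponentials of commutators," *J. Math. Phys.*, vol. 54, 2013.

[21] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge Univ. Press, 1997.

[22] L. Lovász and M. Saks, "Lattices, Möbius functions and communication complexity," *Proc. IEEE Symp. Foundations of Computer Science*, 1988.

[23] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$," *J. Comput. System Sci.*, vol. 38, 1989.
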